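\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\umax}{u_{\max}}

\begin{document}

\title{Optimal Utilization Tests for Dynamic Mixed-Criticality Budgets:
One Processor, and Light Tasks on Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamic mixed-criticality model of Gu and Easwaran, high-criticality
tasks share one budget, and low-criticality service drops once when that
budget runs out. Their main theorem is a sufficient test for one processor.
We replace it by an exact test, allow service to follow any nonincreasing
curve, and extend the test to multiprocessors. We consider implicit-deadline
sporadic tasks under fluid scheduling on $m$ processors. Let $U_H$ be the
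worst-case high-criticality utilization, and let $L(z)<m$ be the utilization
promised to low-criticality tasks when the observed high-criticality
utilization is $z$. An online scheduler can keep these promises for all
choices of periods only if $\int_0^{U_H}dz/(m-L(z))\le 1$. On one processor
this condition is also sufficient, even when the budget is charged by sums of
executions instead of per-task maxima. On $m$ processors it is sufficient for
every step curve, provided that no high-criticality task exceeds an explicit
utilization threshold. Without any threshold, the optimal speedup factor over
all curves is $\eu/(\eu-1)$ for every $m$.
\end{abstract}

\section{Introduction}

A mixed-criticality (MC) system runs high-criticality (HC) and
low-criticality (LC) tasks on one platform, and takes service away from the LC
tasks when the HC tasks need it. In Vestal's static model~\cite{Ves07}, this
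happens as soon as one HC job exceeds its own optimistic estimate. Gu and
Easwaran~\cite{GE16} replaced these estimates by a shared budget. Let $U_H$
and $U_L$ be the worst-case HC and LC utilizations. Their strategy MEBA
records the largest utilization shown by a job of each HC task. LC tasks get
full service until the sum of these records passes $\beta^*U_H$, and a
fraction $\alpha^*$ of it afterwards. Theorem~1 of~\cite{GE16} states that the
policy EDF-UVD achieves this on one processor if
\begin{equation}\label{eq:old}
(1-\alpha^*)(1-\beta^*)\ge \frac{U_H+U_L-1}{U_LU_H}.
\end{equation}

\textbf{Motivation.} This theorem has four limitations. It does not say which
promises are impossible. It allows one drop in service, so a slight overrun
costs as much as the worst one. It charges a long job against the budget for
the rest of the busy interval, and \cite{GE16} asks whether sums of executions
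could be used instead. Finally, it covers only one processor. The fluid
multiprocessor algorithms for the static
model~\cite{Lee14,BEG15,REC18} do not transfer, because they compute each
task's rate from the estimate that the dynamic model removes.

\textbf{Contributions.} We let the promised LC utilization be a nonincreasing
function $L(z)<m$ of the observed HC utilization $z$, and study the condition
\begin{equation}\label{eq:main}
\int_0^{U_H}\frac{dz}{m-L(z)}\le 1 .
\end{equation}
We call a test \emph{exact} if, for the given task utilizations and promises,
it holds if and only if the system is schedulable for every choice of periods.
No test that ignores periods can do better, although one that reads them may
accept more. Our algorithms are fluid. On one processor they become ordinary
preemptive algorithms, without loss, if releases and deadlines fall on clock
ticks.

\textbf{1)~A limit for all schedulers (Section~\ref{sec:nec})}:
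Condition~\eqref{eq:main} is necessary for every $m$, every curve and every
vector of task utilizations.

\textbf{2)~Exact test on one processor (Section~\ref{sec:uni})}: For $m=1$,
condition~\eqref{eq:main} is sufficient for every curve. This remains true
when service may be reduced only if the \emph{sum} of the executions in some
interval justifies it, which answers the question of~\cite{GE16}.

\textbf{3)~Exact test for light tasks on $m$ processors
(Section~\ref{sec:multi})}: For step curves, \eqref{eq:main} is sufficient if
the largest HC task utilization $\umax$ is at most an explicit $\delta>0$. For
the single drop of~\cite{GE16}, the test reads
\begin{equation}\label{eq:new}
(1-\alpha^*)(1-\beta^*)\ge (m-\alpha^*U_L)\,\frac{U_H+U_L-m}{U_LU_H},
\end{equation}
and $\delta=1-\beta^*U_H/(m-U_L)$. Some restriction on $\umax$ is unavoidable.

\textbf{4)~Choice of curve and speedup (Sections~\ref{sec:opt}
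and~\ref{sec:eva})}: We find the curve that maximizes the expected promise
under~\eqref{eq:main} for a given finite distribution of HC utilization. We
also determine the optimal speedup factor. It is $1/(1-(1-1/K)^K)$ for
$K$-step curves on one processor, and $\eu/(\eu-1)$ for arbitrary curves on
any number of processors.

\section{Related Work}

For the static model on one processor, EDF-VD has the optimal speedup factor
$4/3$~\cite{BBD12}. The closest later work falls into three groups.

\textbf{1)} The first group gives LC tasks reduced service under static
estimates. Baruah, Burns and Guo~\cite{BBG16} use fluid rates, and Liu et
al.~\cite{Liu16} use EDF-VD. The condition in Theorem~3 of~\cite{Liu16}, with
$U_{HI}^{LO}=\beta^*U_H$ and $U_{LO}^{HI}=\alpha^*U_L$, rearranges to
\eqref{eq:new} with $m=1$. It already improves on~\eqref{eq:old}, and we claim
no novelty for that inequality. What we add in this special case is necessity
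for every utilization vector, and the sum-based guarantee. Chen et
al.~\cite{Chen18} lower the service once for each overrunning task and give a
sufficient uniprocessor test.

\textbf{2)} The second group delays the mode-switch on one processor. Besides
\cite{GE16} and its extension with budget reclamation~\cite{GE19}, it includes
the shared overrun budget of Hu et al.~\cite{Hu16}. Under fixed priorities,
Bate, Burns and Davis~\cite{BBD22} trigger the switch by the time elapsed
since the start of a priority-level busy period. Our uniprocessor algorithm
adapts their idea, including the inheritance of that start time from the job
ahead in the queue, to EDF and to curves.

\textbf{3)} The third group treats multiprocessors in the static model, by
global EDF-VD~\cite{LB12} or by fluid rates~\cite{Lee14,BEG15,REC18}. The
latter attain speedup $4/3$~\cite{BEG15}, but need per-task estimates. Our
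multiprocessor proof uses two classical tools: comparing global EDF with a
constant-rate schedule~\cite{GFB03}, and Horn's flow network~\cite{Horn74}.
Its main new step is Lemma~\ref{lem:total}.

Tight speedup factors for many levels are known when jobs reveal their mode on
arrival~\cite{ATZ26}. Our schedulers receive no such information.

\section{Dynamic MC Model with Service Curves}

\subsection{Task model}

Task $\tau_i$ has period $T_i$, worst-case execution time $C_i$ and
utilization $u_i=C_i/T_i\in(0,1]$. Its releases are at least $T_i$ apart. A
job $J$ released at $r_J$ has deadline $d_J=r_J+T_i$, \emph{window}
$[r_J,d_J)$, and a demand $e_J\in(0,C_i]$. We write $e_J(t)$ for the execution
it has received by time $t$. The job is \emph{pending} at $t$ if $r_J\le t$
and $e_J(t)<e_J$. LC jobs are discarded at their deadlines. The sets of HC and
LC tasks are $\tau_H\neq\emptyset$ and $\tau_L$, there are $n$ tasks in all,
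and $\umax=\max_{\tau_i\in\tau_H}u_i$.

A schedule gives each pending job a rate in $[0,1]$, with total at most $m$.
An \emph{online} scheduler is deterministic and knows the task parameters, but
learns of releases and completions only when they occur.

\begin{definition}[Service Curve]
A service curve consists of a nonincreasing function $g_i:[0,U_H]\to[0,1]$ for
each LC task, extended as a constant beyond $U_H$. Put
\begin{gather*}
L(z)=\sum_{\tau_i\in\tau_L}g_i(z)u_i,\qquad c(z)=m-L(z),\\
X(z)=\int_0^z\frac{dy}{c(y)} .
\end{gather*}
We assume $c(0)>0$ throughout. The curve has \emph{$K$ steps} if there are
$0=b_0<b_1<\dots<b_K=U_H$ such that $c$ takes constant values
$c_1<\dots<c_K$ on $[0,b_1],(b_1,b_2],\dots,(b_{K-1},b_K]$.
\end{definition}

Thus $c(z)$ is the capacity left to the HC tasks, $X$ is increasing and
concave, and \eqref{eq:main} says $X(U_H)\le1$. The model of~\cite{GE16} is
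the \emph{single-drop curve}: $g_i(z)=1$ for $z\le\beta^*U_H$ and
$g_i(z)=\alpha_i$ otherwise, with $\alpha^*U_L=\sum_i\alpha_iu_i$.

\subsection{Runtime measures of HC demand}

An instant $t$ is \emph{HC-idle} if all HC jobs released before $t$ have
completed by $t$. Let $t_0$ be the last HC-idle instant up to $t$. Let
$z_i(t)$ be the largest value of $e_J(t)/T_i$ among the jobs of $\tau_i$
released in $[t_0,t]$, or $0$ if there are none. We use three \emph{monitors}:
\begin{align*}
Z^*&=\sum_{\tau_i\in\tau_H}\ \sup_{J\text{ of }\tau_i}\frac{e_J}{T_i},
\qquad Z(t)=\sum_{\tau_i\in\tau_H}z_i(t),\\
\Lambda(t)&=\sup_{t_0\le a\le t<d}\ \frac1{d-a}
\sum_{\substack{J\text{ HC}\\ a\le r_J,\ d_J\le d}}e_J(t).
\end{align*}
The constant $Z^*$ depends only on the job sequence. The monitor $Z$ is the
sum kept by MEBA, except that it is reset at every HC-idle instant, which can
only lower it. The monitor $\Lambda$ adds up executions. At most $(d-a)/T_i$
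windows of $\tau_i$ fit in $[a,d]$, so in every schedule
\begin{equation}\label{eq:order}
\Lambda(t)\le Z(t)\le Z^*\le U_H .
\end{equation}

\begin{definition}[MC-Correct]
A scheduler is \emph{$M$-correct} for a monitor $M$ if, for every job
sequence,
\begin{enumerate}
\item each HC job completes by its deadline, and
\item each job $J$ of an LC task $\tau_i$ completes, or receives at least
$g_i\big(\sup_{r_J\le t<d_J}M(t)\big)\,C_i$, by its deadline.
\end{enumerate}
\end{definition}

By~\eqref{eq:order}, $\Lambda$-correct implies $Z$-correct, which implies
$Z^*$-correct. For the single-drop curve, a $Z$-correct scheduler gives the
guarantee of~\cite{GE16}: full service while the shared budget lasts, and
$\alpha_iC_i$ per job always.

\begin{example}\label{ex:sum}
Let $m=1$, $U_L=1/2$, $\alpha^*=0$ and $\beta^*=1/3$. Take five HC tasks with
$(T_i,C_i)=(10,1)$ and one with $(1000,250)$. The budget is $1/4$ and
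$X(U_H)=1$. The long task releases a job of demand $100$ at time $0$. The
$i$th short task releases one job, of demand $1$, at time $10(i-1)$. In every
schedule that meets the HC deadlines, $Z(30)\ge0.3$, so MEBA drops the LC
tasks. But $\Lambda\le0.1+0.1$ at all times, so a $\Lambda$-correct scheduler
serves them in full.
\end{example}

\subsection{Scheduling strategy for one processor}

HC jobs are always ordered by deadline, with ties broken by release time and
then by task index. Completions are processed before releases, and
simultaneous releases one at a time. Let $\zeta=X^{-1}$. The substitution
$v=X(z)$ gives
\begin{equation}\label{eq:zeta}
\int_0^{\theta}c(\zeta(v))\,dv=\zeta(\theta).
\end{equation}

\textbf{Anchored EDF.}
\begin{enumerate}
\item A new HC job $J$ copies its \emph{anchor} $a_J$ from the pending HC job
immediately ahead of it. If there is none, then $a_J=r_J$.
\item The \emph{level} $\lambda(t)$ is the maximum of
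$\zeta\big((t-a_J)/(d_J-a_J)\big)$ over the pending HC jobs, or $0$ if there
are none.
\item A pending job of LC task $\tau_i$ runs at rate $g_i(\lambda(t))u_i$. The
first pending HC job runs at rate $c(\lambda(t))$.
\end{enumerate}

The algorithm reads only the clock. The next lemma shows that a high level
nevertheless certifies a large amount of HC work.

\begin{lemma}[Anchor property]\label{lem:anchor}
Let HC job $J$ be pending at $t$, and let $\Delta=d_J-a_J$. No instant in
$(a_J,t]$ is HC-idle. The HC jobs with windows inside $[a_J,d_J]$ have
together received at least $\Delta\,\zeta((t-a_J)/\Delta)$ by time $t$.
\end{lemma}
\begin{IEEEproof}
We show the following by induction on the order of release, for every $t$ at
which $J$ is pending.
\begin{itemize}
\item All jobs ahead of $J$ were released at or after $a_J$.
\item No instant in $(a_J,t]$ is HC-idle.
\item At each $s\in[a_J,t)$, an HC job with window inside $[a_J,d_J]$ runs,
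and $\lambda(s)\ge\zeta((s-a_J)/\Delta)$.
\end{itemize}
At $t=r_J$ these are trivial if $J$ has no predecessor. Otherwise they follow
from the same statements for its predecessor $P$, because $a_P=a_J$ and
$d_P\le d_J$. They persist while $J$ is pending: the running job is $J$ or is
ahead of it, and $J$ takes part in the maximum that defines $\lambda$. Hence
the work done is at least $\int_{a_J}^t c(\zeta((s-a_J)/\Delta))\,ds$, and
\eqref{eq:zeta} finishes the proof.
\end{IEEEproof}

\textbf{Runtime complexity}: For a $K$-step curve, rates change only at
releases, completions, LC deadlines and the timers
$a_J+X(b_\ell)(d_J-a_J)$, $\ell<K$. Balanced trees maintain the queue and the
current step in $O(\log n)$ time per event.

\textbf{Removing processor sharing}: Suppose that releases and deadlines fall
on clock ticks. Between two ticks, first run the HC jobs in order at full
speed until they have received what the fluid schedule gives them in that
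slot. Then give the LC jobs their fluid amounts. This can be done online,
because no job arrives inside the slot and the real HC execution stays ahead
of the simulated one. The two schedules agree at every tick. Each HC state of
the fluid schedule occurs in the same slot of the real one, so the lower
bounds on $\Lambda$ given by Lemma~\ref{lem:anchor} are attained in the same
slot. Theorem~\ref{th:uni} below therefore also holds for this schedule.

\subsection{Scheduling strategy for $m$ processors}

On several processors one job cannot absorb all the HC capacity, so we must
control how the backlog is spread over the jobs. The \emph{lag} of a pending
job $J$ of HC task $\tau_i$ is
\[
Q_J(t)=u_i(t-r_J)-e_J(t).
\]
Jobs that are not pending have lag $0$. Fix a $K$-step curve with $K\ge2$ and
$X(U_H)\le1$. (For $K=1$, constant rates suffice.) Define
\begin{equation}\label{eq:par}
\begin{gathered}
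b=b_{K-1},\qquad x=X(b),\qquad \kappa=\frac1{1-x},\\
R=xc_K-b,\qquad \omega=(1-x)(c_K-c_{K-1}),\\
\rho=R/\omega,\qquad \delta=1/(1+\rho).
\end{gathered}
\end{equation}
Here $0<x<1$. From $x+(U_H-b)/c_K\le1$ and $b\le xc_{K-1}$ we get
\begin{equation}\label{eq:facts}
U_H+R\le c_K,\qquad \rho\ge\kappa-1>0 .
\end{equation}

\textbf{Paced EDF.}
\begin{enumerate}
\item At each HC-idle instant the mode is set to $1$. Mode $\ell<K$ gives way
to mode $\ell+1$ when $Z=b_\ell$ and the current rates would increase $Z$. In
mode $\ell$, a pending job of LC task $\tau_i$ runs at rate $g_i(b_\ell)u_i$.
\item In mode $\ell<K$, a pending job of HC task $\tau_i$ requests rate $u_i$
if its lag is zero, and $\kappa u_i$ if its lag is positive. Requests are
granted in deadline order until the capacity $c_\ell$ is used up. The last
grant may be partial.
\item In mode $K$, each pending HC job runs at its base rate $u_i$. The lags
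present on entering this mode are repaid by the deadlines, using extra rates
of at most $\rho u_i$ per job and at most $R$ in total.
\end{enumerate}

The proof of Theorem~\ref{th:multi} obtains the extra rates from one maximum
flow. Under rule~2, lags are never negative. Rates are piecewise constant, by
induction on the deadline order: while the capacity left for a pending job is
constant, its rate changes at most once. After a mode-switch, every HC job
that would have run still runs, so $Z$ does increase. Hence, except at the
switching instants, the LC rates are $g_i(Z(t))u_i$ and the HC capacity is
$c(Z(t))$.

\section{Schedulability Test}

\subsection{Necessity}\label{sec:nec}

\begin{theorem}\label{th:nec}
Fix $m$, the task utilizations and a service curve. If $X(U_H)>1$, then there
are periods for which no online scheduler is $Z^*$-correct.
\end{theorem}
\begin{IEEEproof}
Give the HC tasks period $1$ and the LC tasks period $1/N$, and suppose that
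an online scheduler is $Z^*$-correct. Release one job of each HC task at time
$0$, and release LC jobs periodically from time $0$, all with worst-case
demand. Let $W_k$ be the HC work done by time $k/N$. Then $W_0=0$ and
$W_N=U_H$.

Fix $k$. Change the demand of each HC job unfinished at $k/N$ to
$\min\{C_i,\ e_J(k/N)+1/(nN)\}$. The scheduler cannot notice this by time
$k/N$, and the new sequence has $Z^*\le W_k+1/N$. So in both sequences the LC
jobs with deadline $k/N$ receive at least $L(W_k+1/N)/N$. Therefore
\[
W_k-W_{k-1}\le c(W_k+1/N)/N\le m/N .
\]
Put $\eta=(m+1)/N$. For $z\in[W_{k-1},W_k]$ we have $z+\eta\ge W_k+1/N$, so
$\int_{W_{k-1}}^{W_k}dz/c(z+\eta)\le1/N$. Summing over $k$ gives
$X(U_H+\eta)-X(\eta)\le1$. Thus $X(U_H)\le1+\eta/c(0)$, which is false for
large $N$.
\end{IEEEproof}

\subsection{Sufficiency on one processor}\label{sec:uni}

\begin{theorem}\label{th:uni}
Let $m=1$. For every service curve with $X(U_H)\le1$ and all periods, Anchored
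EDF is $\Lambda$-correct. Hence \eqref{eq:main} is exact for each of the
monitors $\Lambda$, $Z$ and $Z^*$.
\end{theorem}
\begin{IEEEproof}
Suppose that HC job $J$ is pending at $d_J$, and let $\Delta=d_J-a_J$. By
Lemma~\ref{lem:anchor}, the HC jobs with windows inside $[a_J,d_J]$ have
received at least $\Delta\zeta(1)\ge\Delta U_H$. Their total demand is at most
$\Delta U_H$, so all of them have completed. But $J$ is one of them, a
contradiction.

Thus every HC job pending at $t$ has $t<d_J$. By Lemma~\ref{lem:anchor}, the
pair $(a_J,d_J)$ is admissible in the definition of $\Lambda(t)$, and
$\lambda(t)\le\Lambda(t)$. Each pending LC job therefore runs at rate at least
$g_i(\Lambda(t))u_i$. Integrating over its window gives the required service.
Exactness follows from \eqref{eq:order} and Theorem~\ref{th:nec}.
\end{IEEEproof}

\subsection{Sufficiency on $m$ processors}\label{sec:multi}

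\begin{theorem}\label{th:multi}
Consider a $K$-step curve, $K\ge2$, on $m$ processors, with arbitrary periods.
\begin{enumerate}
\item[(a)] If $X(U_H)\le1$ and $\umax\le\delta$, with $\delta$ as
in~\eqref{eq:par}, then Paced EDF is $Z$-correct.
\item[(b)] If $X(U_H)\le1-\umax$, then the variant that sets $b=U_H$,
$x=X(U_H)$, $\kappa=1/(1-x)$ and uses rule~2 in all $K$ modes is $Z$-correct.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
LC jobs run at rate $g_i(Z(t))u_i$, which gives them the required service. In
both cases $\kappa\umax\le1$, so the rates of rule~2 are legal. By
Lemma~\ref{lem:single} in the appendix, no HC deadline is missed while rule~2
is in force. This proves~(b).

For (a), let mode $K$ be entered at time $t$. Let the pending HC jobs have
lags $Q_j$, deadlines $d_j$ and task utilizations $v_j$. Write
$y^+=\max\{y,0\}$. Lemma~\ref{lem:total} in the appendix shows that, for all
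$h\ge0$,
\begin{equation}\label{eq:psi}
\Psi(h):=\sum_j\Big(Q_j-\rho v_j(d_j-t-h)^+\Big)^+\le Rh .
\end{equation}
Cut $[t,\max_jd_j]$ into pieces at these deadlines. Build a network with an
arc of capacity $Q_j$ from the source to job $j$, an arc of capacity
$\rho v_j|I|$ from job $j$ to each piece $I\subseteq[t,d_j]$, and an arc of
capacity $R|I|$ from piece $I$ to the sink. Consider a cut whose source side
contains pieces of total length $h$. Its capacity is at least
\begin{multline*}
Rh+\sum_j\min\big\{Q_j,\ \rho v_j(d_j-t-h)^+\big\}\\
=Rh-\Psi(h)+\sum_jQ_j\ \ge\ \sum_jQ_j .
\end{multline*}
So some flow saturates all source arcs. Spreading it evenly over each piece
gives the extra rates of rule~3. By its deadline, job $j$ is offered a total
of $e_j(t)+v_j(d_j-t)+Q_j$, which is its worst-case execution time. Later jobs
need only their base rate. Each HC rate is at most $(1+\rho)\umax\le1$, and
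their sum is at most $U_H+R\le c_K$.
\end{IEEEproof}

\begin{corollary}\label{cor:two}
Consider the single-drop curve with $0<U_L<m$, $\alpha^*<1$ and
$0<\beta^*<1$. Test~\eqref{eq:new} is exact for the monitor $Z$ if $m=1$, and
for any $m$ if $\umax\le1-\beta^*U_H/(m-U_L)$.
\end{corollary}
\begin{IEEEproof}
Here $c_1=m-U_L$, $c_2=m-\alpha^*U_L$ and $b=\beta^*U_H$. The inequality
$b/c_1+(U_H-b)/c_2\le1$ is equivalent to
$(U_H-b)(c_2-c_1)\ge c_2(U_H-c_1)$, which is~\eqref{eq:new}. Also $x=b/c_1$
and $R=x(c_2-c_1)$, so $\delta=1-x$. Apply
Theorems~\ref{th:nec}--\ref{th:multi}.
\end{IEEEproof}

The bound on $\umax$ cannot simply be dropped.

\begin{example}
Let $m=2$. Take HC tasks with $(T_i,C_i)=(100,100)$ and $(10,7.5)$, and an LC
task with $(6,3)$. With $\alpha^*=0$ and budget $b=3/4$ we have $X(U_H)=1$.
Release one job of each task at time $0$, with worst-case demand. To meet
their deadlines, the HC jobs need $6$ and $3.5$ units by time $6$. So the LC
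job gets at most $2.5$. If instead both HC jobs finish just after time $6$,
then $Z^*<3/4$ and the LC job was owed $3$. No online scheduler is
$Z^*$-correct.
\end{example}

\section{Determination of the Service Curve}\label{sec:opt}

Gu and Easwaran also propose choosing service levels from probabilistic
information~\cite{GE16}. Suppose that $Z^*$ takes finitely many values in
$(0,U_H]$, including $U_H$, each with positive probability. We maximize the
expected promise $\mathbb E[L(Z^*)]$ subject to~\eqref{eq:main} and to floors
$g_i\ge\alpha_i$.

Let $c_-=m-U_L$ and $c_+=m-\alpha^*U_L$, and assume $0<c_-<U_H\le c_+$. The
floors confine $c$ to $[c_-,c_+]$. Every nondecreasing $c$ in this range is
realized by $g_i=\alpha_i+(1-\alpha_i)(c_+-c)/(c_+-c_-)$. Let $P$ be the
distribution function of $Z^*$, and let $\hat P$ be its least concave majorant
on $[0,U_H]$. The left derivative $f$ of $\hat P$ is a positive nonincreasing
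step function, which we extend continuously to $0$.

\begin{theorem}
Under these assumptions, an optimal curve is given by
\[
c^*(z)=\min\Big\{c_+,\ \max\big\{c_-,\sqrt{\mu/f(z)}\big\}\Big\},
\]
where $\mu>0$ is chosen so that $\int_0^{U_H}dz/c^*(z)=1$.
\end{theorem}
\begin{IEEEproof}
The integral is continuous in $\mu$. It equals $U_H/c_->1$ for small $\mu$ and
$U_H/c_+\le1$ for large $\mu$, so a suitable $\mu$ exists. Let $c$ be
admissible. Since $c$ is nondecreasing and $P\le\hat P$, we have
$\mathbb E[c(Z^*)]\ge\int cf$. Equality holds for $c^*$, because it is
constant between consecutive vertices of $\hat P$, and $P=\hat P$ at those
vertices. The value $c^*(z)$ minimizes $yf(z)+\mu/y$ over $y\in[c_-,c_+]$.
Hence
\begin{align*}
\int cf&\ge\int\Big(cf+\frac\mu c\Big)-\mu\\
&\ge\int\Big(c^*f+\frac\mu{c^*}\Big)-\mu=\int c^*f .
\end{align*}
As $L=m-c$, the curve $c^*$ is optimal.
\end{IEEEproof}

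\section{Evaluation}\label{sec:eva}

The comparisons in this section are analytical.

\subsection{Guaranteed service for LC tasks}

Table~\ref{tab:beta} compares the budgets allowed by \eqref{eq:old}
and~\eqref{eq:new}. By Corollary~\ref{cor:two}, its last row is optimal on one
processor, and on any number of processors when $\umax\le1/2$.

\begin{table}[h]
\caption{Largest $\beta^*$ for $U_L=m/2$ and $U_H=3m/4$}
\label{tab:beta}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\alpha^*$ & 0 & 0.1 & 0.2 & 0.3 & 0.4\\ \hline
Test \eqref{eq:old}, $m=1$ & 0.333 & 0.259 & 0.167 & 0.048 & none\\ \hline
Test \eqref{eq:new} & 0.333 & 0.296 & 0.250 & 0.190 & 0.111\\ \hline
\end{tabular}
\end{table}

Curves also admit promises that no single drop can cover, even with the
inequality of~\cite{Liu16}.

\begin{example}
Let $U_L=U_H=2m/3$. Promise full service for $z\le m/9$, half service for
$m/9<z\le m/3$, and none beyond. Each step contributes $1/3$ to $X(U_H)$, and
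$\delta=1/4$. So the promise can be kept on one processor, and on $m$
processors if $\umax\le1/4$. A single-drop curve that promises as much must
have $b\ge m/3$, or else $b\ge m/9$ and $\alpha^*\ge1/2$. These give
$X(U_H)\ge4/3$ and $X(U_H)\ge7/6$ respectively.
\end{example}

\subsection{Speedup factor}

Call a system \emph{feasible} if a scheduler that knows the job sequence in
advance can be $Z^*$-correct at unit speed. This is equivalent to
\begin{equation}\label{eq:feas}
z+L(z)\le m\qquad\text{for all }z\in[0,U_H].
\end{equation}
For necessity, release all tasks periodically, with HC demands $zC_i/U_H$ and
LC demands $C_i$. For sufficiency, use the constant rates $\sup_Je_J/T_i$ and
$g_i(Z^*)u_i$. On processors of speed $\sigma\ge1$, the earlier theorems apply
after scaling, with $\sigma m-L(z)$ as the denominator in~\eqref{eq:main}.

\begin{theorem}
Let $\sigma_K=1/(1-(1-1/K)^K)$ for $K\ge2$.
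\begin{enumerate}
\item[(a)] For $m=1$, every feasible system with a $K$-step curve has a
$\Lambda$-correct online scheduler at speed $\sigma_K$.
\item[(b)] For every $m$, every feasible system has a $Z$-correct online
scheduler at speed $\eu/(\eu-1)$.
\end{enumerate}
Neither speed can be lowered, even for $Z^*$-correctness.
\end{theorem}
\begin{IEEEproof}
(a) Put $y_\ell=\sigma_K-1+b_\ell$. By~\eqref{eq:feas}, the HC capacity on
step $\ell$ is at least $y_\ell$, and $y_K\le\sigma_K$. By the inequality of
arithmetic and geometric means, the integral is at most
\[
\sum_{\ell=1}^K\Big(1-\frac{y_{\ell-1}}{y_\ell}\Big)
\le K-K\Big(\frac{\sigma_K-1}{\sigma_K}\Big)^{1/K}=1 .
\]
Now apply Theorem~\ref{th:uni}.

(b) Let $\sigma=\eu/(\eu-1)$. Run a job of HC task $\tau_i$ of age $vT_i$ at
rate $u_i\eu^v/(\eu-1)\le\sigma$. While it is pending,
$e_J(t)/T_i=u_i(\eu^v-1)/(\eu-1)$, so it completes by $v=1$. Let
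$Y(t)\le Z(t)$ be the sum of $e_J(t)/T_i$ over the pending HC jobs. The HC
rates sum to at most $Y+U_H/(\eu-1)\le Y+(\sigma-1)m$. Run the LC jobs at
rates $g_i(Y)u_i\ge g_i(Z)u_i$. By~\eqref{eq:feas} these sum to at most $m-Y$,
so the total is at most $\sigma m$.

For the lower bounds, take $m$ HC and $m$ LC tasks, each of utilization $1$.
Set $y_\ell=\sigma_K(1-1/K)^{K-\ell}$, so that $y_0=\sigma_K-1$. Let
$b_\ell=m(y_\ell-y_0)$, and let $g_i=1-b_\ell/m$ on step $\ell$. Then
\eqref{eq:feas} holds. At speed $\sigma_K$, each step contributes
$(y_\ell-y_{\ell-1})/y_\ell=1/K$ to the integral. At any speed in
$[1,\sigma_K)$ the integral exceeds $1$, and Theorem~\ref{th:nec} applies.
Finally, $\sigma_K\to\eu/(\eu-1)$ as $K\to\infty$.
\end{IEEEproof}

The familiar factor $4/3$~\cite{BBD12,Liu16} is $\sigma_2$. The next value is
$\sigma_3=27/19$.

\section{Conclusion}

A single integral decides which service curves can be guaranteed, for all
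periods, under a shared HC budget. The test is exact on one processor, where
it also supports a budget charged by sums of executions. On multiprocessors it
is exact for step curves and sufficiently light HC tasks, in the fluid model.

We do not know the largest valid threshold $\delta$, or an exact test for
heavier tasks. For a single drop and unrestricted task utilizations, our
results place the multiprocessor speedup factor between $4/3$ and
$\eu/(\eu-1)$. Closing this gap, and implementing Paced EDF with few
preemptions, remain open.

\appendices
\section{Proofs}

We analyze Paced EDF at an instant $t$. Shift time so that the last HC-idle
instant up to $t$ is $0$. Assume that rule~2 was in force throughout $[0,t)$
and that no HC deadline earlier than $t$ was missed. Then $Z\le b$ on $[0,t]$,
and before $t$ each HC task has at most one pending job.

Number the HC jobs released in $[0,t]$ as $J_1,J_2,\dots$ in deadline order.
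Job $J_j$ has release time $r_j$, deadline $d_j$, lag $Q_j$ and task
utilization $v_j$. Let $S_k$ be the set of instants in $[0,t)$ at which
$J_1,\dots,J_k$ use the whole HC capacity. It is a finite union of intervals,
and $S_k\subseteq S_{k+1}$. Outside $S_k$, the requests of these jobs are
granted in full. For $0\le r\le s\le t$ define
\begin{align*}
F_k(s)&=\kappa\,|S_k\cap[0,s]|-(\kappa-1)s,\\
y_k(r,s)&=F_k(s)-\min_{[r,s]}F_k,\qquad q_k(s)=y_k(0,s),
\end{align*}
and put $y_k(r,s)=0$ for $s<r$. For $s\ge r$, the function $y_k(r,s)$ has
slope $1$ on $S_k$. Outside $S_k$ it has slope $-(\kappa-1)$ while positive,
and otherwise stays at $0$. We claim that
\begin{equation}\label{eq:lag}
Q_j(s)\le v_j\,y_k(r_j,s)\le v_j\,q_k(s)\qquad(j\le k).
\end{equation}
Indeed, if $Q_j(s)>0$, let $s'\ge r_j$ be the last earlier instant with zero
lag. On $(s',s)$ we have $Q_j'\le v_jF_k'$, so
$Q_j(s)\le v_j(F_k(s)-F_k(s'))$. Finally, put $p_k=(\kappa-1)(d_k-t)$.

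\begin{lemma}[Lag of one job]\label{lem:single}
In both cases of Theorem~\ref{th:multi}, if $J_k$ is pending at $t$, then
$q_k(t)\le p_k$ and $d_k>t$.
\end{lemma}
\begin{IEEEproof}
Let $a$ minimize $F_k$ on $[0,t]$, and let $\Delta=d_k-a$. If $\Delta=0$, then
$q_k(t)=p_k=0$. Suppose that $\Delta>0$. Since $q_k(a)=0$, all of
$J_1,\dots,J_k$ have zero lag at $a$, by~\eqref{eq:lag}.

Let $s\in[a,t]$, and let $J_j$, $j\le k$, be a job of $\tau_i$ that runs in
$[a,s]$. Its work there is at most $z_i(s)\,(d_j-\max\{a,r_j\})$. This is
clear if $r_j\ge a$. Otherwise it holds because $e_j(s)\le z_i(s)T_i$ and
$e_j(a)=u_i(a-r_j)\ge z_i(s)(a-r_j)$. The windows of a task are disjoint and
$d_j\le d_k$, so
\[
W(s):=\int_{S_k\cap[a,s]}c(Z(s'))\,ds'\le\Delta Z(s).
\]
Thus $W'=c(Z)\ge c(W/\Delta)$ on $S_k$, and $\Delta X(W/\Delta)$ has slope at
least $1$ there. Put $z=W(t)/\Delta\le b$. For $s\in[a,t]$ we obtain
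\begin{equation}\label{eq:sat}
|S_k\cap[s,t]|\le\Delta\big(X(z)-X(W(s)/\Delta)\big).
\end{equation}
Taking $s=a$ gives $q_k(t)\le\kappa\Delta X(z)-(\kappa-1)(t-a)$. Since
$\kappa x=\kappa-1$, we also have $p_k=\kappa\Delta x-(\kappa-1)(t-a)$. Hence
\begin{equation}\label{eq:slack}
p_k-q_k(t)\ge\kappa\Delta\,(x-X(z))\ge0 .
\end{equation}

It remains to exclude $d_k=t$. In that case $p_k=0$, so $Q_k(t)=0$
by~\eqref{eq:lag}. Then $J_k$ has received its worst-case execution time and
is not pending.
\end{IEEEproof}

The remaining lemmas concern case~(a). Let $\bar c=b/x\le c_{K-1}$ and
$w=(1-x)(c_K-\bar c)$. From \eqref{eq:par} and~\eqref{eq:facts},
\begin{equation}\label{eq:w}
\begin{gathered}
U_H\le\bar c+w,\qquad(\kappa-1)w=R,\\
w-\omega=(1-x)(c_{K-1}-\bar c)\ge0 .
\end{gathered}
\end{equation}
The next lemma bounds the work lost by running below capacity $\bar c$ in
terms of the slack in Lemma~\ref{lem:single}.

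\begin{lemma}[Capacity deficit]\label{lem:deficit}
Let $J_k$ be pending at $t$, and let $a$ minimize $F_k$ on $[0,t]$. For every
$s\in[a,t]$,
\[
\int_{S_k\cap[s,t]}\big(\bar c-c(Z(s'))\big)\,ds'
\le(w-\omega)\big(p_k-q_k(t)\big).
\]
\end{lemma}
\begin{IEEEproof}
Keep the notation of the previous proof, and let $z'=W(s)/\Delta$.
By~\eqref{eq:sat}, the integral is at most
\[
\Delta\big(\bar cX(z)-z\big)-\Delta\big(\bar cX(z')-z'\big).
\]
Since $X$ is concave and $z'\le b$, we have $\bar cX(z')\ge z'$. Since
$c\le c_{K-1}$ on $[0,b]$, we have $b-z\le c_{K-1}(x-X(z))$. Therefore
\begin{align*}
\bar cX(z)-z&=(b-z)-\bar c\,(x-X(z))\\
&\le(c_{K-1}-\bar c)(x-X(z)).
\end{align*}
Now apply \eqref{eq:slack} and~\eqref{eq:w}.
\end{IEEEproof}

\begin{lemma}[Lag of all jobs]\label{lem:total}
The HC jobs pending at $t$ satisfy~\eqref{eq:psi} for every $h\ge0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:lag}, Lemma~\ref{lem:single} and $\rho\ge\kappa-1$, we have
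$\Psi(0)=0$. The function $\Psi(h)-Rh$ is continuous and piecewise linear, and
tends to $-\infty$. Suppose that its maximum is positive, and let $h>0$ be its
largest maximizer.

\emph{Step 1: the later jobs that contribute have small total utilization.}
The slope of $\Psi(h)-Rh$ is nonnegative just before $h$ and negative just
after it. The summand of job $j$ is convex on each side of $d_j-t$. So
$h=d_k-t$ for some pending job $J_k$, and we take the largest such $k$. Let
$B$ be the set of indices $j>k$ of pending jobs whose summand is positive at
$h$. These jobs have $d_j>d_k$, so their summands have slope $\rho v_j$ at
$h$. All other summands are nondecreasing. Hence $\rho\sum_{j\in B}v_j<R$,
that is,
\begin{equation}\label{eq:B}
\sum_{j\in B}v_j<\omega .
\end{equation}

\emph{Step 2: reduction to index $k$.} For $r\in[0,t]$,
\[
q_k(t)-y_k(r,t)=\Big(\max_{0\le s\le r}\ \min_{r\le s'\le t}
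\big(F_k(s')-F_k(s)\big)\Big)^+ .
\]
This is nondecreasing in $k$, because the sets $S_k$ are nested. For $j\in B$,
\eqref{eq:lag} and Lemma~\ref{lem:single} therefore give
\[
Q_j(t)\le v_j\,y_j(r_j,t)\le v_j\big(y_k(r_j,t)+p_j-q_k(t)\big).
\]
Also $\rho(d_j-d_k)\ge p_j-p_k$. So the summand of $j$ is at most
$v_j\big(y_k(r_j,t)+p_k-q_k(t)\big)$. Define
\[
V(s)=\sum_{j\le k}Q_j(s)+\sum_{j\in B}v_j\,y_k(r_j,s).
\]
By \eqref{eq:B} and $q_k(t)\le p_k$,
\begin{equation}\label{eq:V}
\Psi(h)\le V(t)+\omega\big(p_k-q_k(t)\big).
\end{equation}

\emph{Step 3: a bound on $V$.} Let $G=V-wq_k$. We show that
\begin{equation}\label{eq:G}
G(t)\le(w-\omega)\big(p_k-q_k(t)\big).
\end{equation}
The right side is nonnegative, so assume $G(t)>0$. The function $G$ is
piecewise linear and right-continuous, and it jumps only downwards, at
completions. By~\eqref{eq:lag}, the term of job $j$ in $V$ lies between $0$
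and $v_jq_k$. Hence $G(a)=0$ at a minimizer $a$ of $F_k$. Let $s$ be the last
instant in $[a,t]$ with $G(s)\le0$, and consider the slope of $G$ on $(s,t)$.

On $S_k$, the pending jobs among $J_1,\dots,J_k$ and the released jobs of $B$
belong to distinct tasks. The former receive total rate $c(Z)$. So
$V'\le U_H-c(Z)$ and $q_k'=1$. By~\eqref{eq:w}, $G'\le\bar c-c(Z)$.

Outside $S_k$, each positive term of $V$ decreases at rate $(\kappa-1)v_j$,
and each zero term stays zero. Since $V>wq_k$, we have $q_k>0$, and the jobs
with positive terms have total utilization greater than $w$. So
$V'<-(\kappa-1)w=wq_k'$, and $G'<0$.

Integrating from $s$ to $t$ and applying Lemma~\ref{lem:deficit}
proves~\eqref{eq:G}. Together, \eqref{eq:V} and \eqref{eq:G} give
\[
\Psi(h)\le wq_k(t)+w\big(p_k-q_k(t)\big)=wp_k=Rh ,
\]
which contradicts the choice of $h$.
\end{IEEEproof}

\end{document}
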